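# What Does Linear Structure Cost in Memory?

Claude

*Autonomous unpublished manuscript*

**Unambiguous Tree Evaluation in Space $O(\log N\sqrt{\log\log N})$, and LogDCFL-Completeness of CFLOBDD Evaluation**

**Abstract.** Context-Free-Language Ordered Binary Decision Diagrams (CFLOBDDs) combine a call hierarchy with a left-to-right flow of control, called linear structure. Tree-automata Inspired Decision Diagrams (TIDDs) keep only the hierarchy. We study how this difference affects the memory needed to evaluate a diagram.

Evaluating a TIDD is a case of the Tree Evaluation problem. We solve Tree Evaluation on inputs of length $N$ with an *unambiguous* nondeterministic machine that uses polynomial time and $O(\log N\sqrt{\log\log N})$ space. The best previous space bound known to us, with or without nondeterminism, is $O(\log N\log\log N/\log\log\log N)$, and it takes superpolynomial time. For TIDDs on $n$ variables with $n^{O(1/\log\log n)}$ states per level, our bound is logarithmic.

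In contrast, we prove that evaluating a canonical CFLOBDD is LogDCFL-complete. When variables may be repeated polynomially often, polynomial-size CFLOBDDs compute exactly LogDCFL/poly.

## 1 Introduction

Binary Decision Diagrams (BDDs) correspond to logarithmic space. A BDD can be evaluated with one pointer, and polynomial-size BDDs that may test variables repeatedly compute exactly L/poly. CFLOBDDs [17] extend BDDs with procedure calls. A procedure makes one call on the first half of its variables, and the result selects the procedure that reads the second half.

Sistla, Chaudhuri, and Reps [18] asked whether this dependence, the *linear structure*, matters. They defined TIDDs, which process the two halves independently, and proved an exponential size gap for one variable ordering. We consider a form of their question that does not depend on an ordering or on reading each variable once: what kind of computation does each diagram perform?

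Without linear structure, one obtains *Tree Evaluation* (TreeEval). Its input is a perfect binary tree of height $h$, with $\ell$-bit words at the leaves and function tables at the internal nodes. Cook, McKenzie, Wehr, Braverman, and Santhanam [7] proposed it as a problem in LogDCFL that should lie outside L and NL. Cook and Mertz [6] solved it in space $O(\log N\log\log N)$, and Goldreich [11] saved a further factor of $\log\log\log N$. Our main result replaces their polynomial interpolation by guessing and checking.

**Theorem 1.1.** *There is a nondeterministic machine for TreeEval with the following properties.*

- *Every branch uses time $2^{O(h+\ell)}$ and space $O\big(h+\ell+\sqrt{h\,\ell\log\ell}\big)$.*
- *Exactly one branch does not reject, and that branch outputs the value of the root.*

*In terms of the input length $N$, the time is polynomial and the space is $O(\log N\sqrt{\log\log N})$.*

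With linear structure, one obtains all of LogDCFL.

**Theorem 1.2.** *Evaluating a canonical Boolean-valued CFLOBDD on a given assignment is LogDCFL-complete under logspace reductions. A family of Boolean functions is in LogDCFL/poly if and only if its members are projections of CFLOBDDs that have polynomial size and polynomially many variables.*

Consequently, a logspace reduction from CFLOBDD evaluation to TIDD evaluation would give every deterministic context-free language the bounds of Theorem 1.1.

Our algorithm is not deterministic, and it does not reach logarithmic space when $h=\ell$. We show that a better construction of Ruzsa–Szemerédi graphs would remove the remaining factor, at least nonuniformly. We also do not prove a superpolynomial separation between the two diagrams with repeated variables. TIDDs with repeated variables can evaluate balanced formulas, so such a separation would separate LogDCFL/poly from nonuniform $\mathrm{NC}^1$.

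*Organization.* §2 gives background and the idea of the algorithm. §3 introduces checkers, the data structure on which the algorithm rests. §4 uses them to prove Theorem 1.1. §5 proves Theorem 1.2. §6 discusses related work, and §7 concludes.

## 2 Background and Overview

### 2.1 CFLOBDDs and TIDDs

A level-$k$ *grouping* maps strings of length $2^k$ to its *exits*, which are numbered from $0$. At level $0$ there are two groupings: the *fork* returns its input bit, and the *don't-care* has one exit.

A grouping $g$ at level $k>0$ has an *A-callee* $A(g)$ at level $k-1$. For each exit $u$ of $A(g)$, it also has a *B-callee* $B(g,u)$ at level $k-1$ and a *return tuple* $R(g,u,\cdot)$, which maps exits of $B(g,u)$ to exits of $g$. On a string with halves $y$ and $y'$,

$$u=A(g)(y),\qquad v=B(g,u)(y'),\qquad g(yy')=R(g,u,v).$$

The linear structure is the dependence of $B(g,u)$ on $u$.

A CFLOBDD consists of a top grouping, the groupings reachable from it, and a value for each top exit. It is *canonical* when it satisfies the structural invariants of [17, §4.1]. In our notation they are as follows.

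- **(I1)** Every return tuple is injective.
- **(I2)** When the return tuples of a grouping are concatenated in order, its exits first appear in the order $0,1,2,\dots$.
- **(I3)** Different exits of $A(g)$ do not have both the same B-callee and the same return tuple.
- **(I4)** No grouping is stored twice.
- **(I5)** Different top exits have different values.

A TIDD [18] on $n=2^h$ variables is a minimal deterministic bottom-up tree automaton with one transition table per level. It runs on the perfect binary tree whose leaves carry the assignment. Its *width* is the largest number of states at any level.

A *projection* of a function replaces each variable by $0$, $1$, $x_i$, or $\neg x_i$. The same $x_i$ may be used many times.

### 2.2 Tree Evaluation and Machine Classes

Let $h\ge1$, $\ell\ge2$, and $\Sigma=\{0,1\}^\ell$. The nodes of a TreeEval instance are the binary strings $p$ of length at most $h$. Each leaf has a word $x_p\in\Sigma$, and each internal node has a table $f_p:\Sigma^2\to\Sigma$. Define

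$$\mathrm{val}(p)=x_p\ \text{ if }|p|=h,\qquad \mathrm{val}(p)=f_p(\mathrm{val}(p0),\mathrm{val}(p1))\ \text{ otherwise}.$$

The task is to find $\mathrm{val}(\varepsilon)$. The input length $N$ satisfies $\log N=\Theta(h+\ell)$. A TIDD of width $w\ge4$, together with an assignment, is an instance with $\ell=\lceil\log w\rceil$.

A nondeterministic machine or branching program is *unambiguous* if each input has at most one accepting path.

LogDCFL is the class of languages that are logspace-reducible to a deterministic context-free language. We use Sudborough's theorem [19]: a language is in LogDCFL if and only if it is decided in polynomial time by a deterministic logspace machine with an auxiliary pushdown store.

### 2.3 Guessing a Value Instead of Storing It

The usual evaluation stores the value of one child while it evaluates the other, which costs $\ell$ bits per level. We instead guess both values at the moment they are needed. The guesses are added into registers that already hold unrelated data, and are then forgotten.

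Each child is visited once before the guess and once after it. The first visit knows the true value for a moment, and uses it to take a short measurement of the register. The second visit subtracts the true value and repeats the measurement. We arrange that the two measurements agree only if the guess was correct, in which case the register is also restored. All levels can therefore share four registers, and the stack holds only the short measurements.

## 3 Checkers

### 3.1 Basic Structure

**Definition 3.1.** A *checker* for $\Sigma$ consists of a nonempty finite set $Z$ of *register values*, a finite set $C$ of *receipts*, and three maps:

- a total map $\mathsf{open}:\Sigma\times Z\to Z\times C$;
- a partial map $\mathsf{mark}:\Sigma\times Z\to Z$;
- a partial map $\mathsf{close}:\Sigma\times Z\times C\to Z$.

Whenever $\mathsf{open}(u,z)=(z',c)$, we require

$$\mathsf{close}\big(u,\mathsf{mark}(v,z'),c\big)=\begin{cases}z&\text{if }v=u,\\ \text{undefined}&\text{if }v\ne u.\end{cases}$$

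Here $u$ is the true value and $v$ is the guess. No map receives both.

**Example 3.2.** Take $Z=C=\Sigma$, $\mathsf{open}(u,z)=(z,z)$, and $\mathsf{mark}(v,z)=z\oplus v$. Let $\mathsf{close}(u,y,c)$ return $y\oplus u$ when this equals $c$. In this checker, a receipt is as long as the value that it checks.

### 3.2 Checkers with Short Receipts

The next construction shortens the receipts by lengthening the register. It uses the geometry behind the induced-matching constructions of Fischer et al. [9] and Alon, Moitra, and Sudakov [1].

**Theorem 3.3.** *For every integer $\beta$ with $4\le\beta\le\max(4,\lceil\log\ell\rceil)$, there is a checker for $\{0,1\}^\ell$ with*

$$\log|C|=O(\beta),\qquad \log|Z|=O\Big(\ell+\frac{\ell\log\ell}{\beta}\Big).$$

*Its maps are computable, uniformly in $\ell$ and $\beta$, in time $2^{O(\ell)}$ and space $O(\ell+\ell\log\ell/\beta)$.*

*Proof.* Put $D=\lceil4(\ell+1)/\beta\rceil$.

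*The code.* We first construct a map $e:\{0,1\}^\ell\to\{0,\dots,2^\beta-1\}^D$ whose values on distinct inputs differ in more than $D/2$ coordinates.

Let $T$ be a random $\beta D\times\ell$ Toeplitz matrix over $\mathbb F_2$, so that $T_{ij}=s_{i-j}$ for independent uniform bits $s_k$. Suppose that $x\neq0$ has its first nonzero coordinate at $j$. Then $(Tx)_i$ is $s_{i-j}$ plus bits of smaller index, and hence $Tx$ is uniformly distributed.

Cut $Tx$ into $D$ blocks of $\beta$ bits. The probability that at least half of the blocks are zero is at most

$$2^D\,2^{-\beta D/2}\le2^{-\beta D/4}\le2^{-\ell-1}.$$

By a union bound, some $T$ has fewer than $D/2$ zero blocks for every $x\ne0$. A Toeplitz matrix of this shape is described by $O(\ell)$ bits, so exhaustive search finds the first such $T$ in time $2^{O(\ell)}$ and space $O(\ell)$. Let $e(u)$ be the list of blocks of $Tu$, read as integers. Linearity of $T$ gives the required distance.

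*The maps.* Define two vectors in $\mathbb Z^{D+1}$:

$$\hat e(u)=\big(e(u),\,\|e(u)\|^2\big),\qquad a(u)=\big(-2e(u),\,1\big).$$

Expanding the square gives

$$\langle a(u),\,\hat e(v)-\hat e(u)\rangle=\|e(v)-e(u)\|^2. \tag{1}$$

Set $\Delta=\lceil D/2\rceil$, $q=2\cdot4^\beta+1$, and $\mu=q\Delta$. For $u\ne v$,

$$\Delta\le\|e(v)-e(u)\|^2\le D\,4^\beta\le\mu-\Delta. \tag{2}$$

Let $Z=(\mathbb Z/\mu\mathbb Z)^{D+1}$ and $C=\{0,\dots,q-1\}$. Define the measurement

$$\varphi_u(z)=\left\lfloor\frac{\langle a(u),z\rangle\bmod\mu}{\Delta}\right\rfloor\in C.$$

The three maps are

$$\mathsf{open}(u,z)=(z,\varphi_u(z)),\qquad \mathsf{mark}(v,z)=z+\hat e(v),$$

$$\mathsf{close}(u,y,c)=y-\hat e(u),\quad\text{defined only if }\varphi_u(y-\hat e(u))=c.$$

*Correctness.* If $v=u$, closing recovers $z$ and its test succeeds. If $v\ne u$, then by (1) and (2) the residue $\langle a(u),z\rangle$ is shifted by an amount in $[\Delta,\mu-\Delta]$. Two residues with the same measurement differ by less than $\Delta$, so the test fails.

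*Size.* We have $\log q=O(\beta)$. A register consists of $O(\ell/\beta)$ residues of $O(\beta+\log\ell)$ bits each. Once $T$ is known, the maps require only arithmetic on these residues. ∎

### 3.3 Relationship of Checkers to Induced Matchings

A matching in a graph is *induced* if no other edge joins two of its endpoints. An $(M,t,q)$-*Ruzsa–Szemerédi graph* [16] is a bipartite graph, with $M$ vertices on each side, whose edges are partitioned into $t$ induced matchings of at least $M/q$ edges each.

**Proposition 3.4.** *A checker with $|Z|=M$, $|\Sigma|=t$, and $|C|=q$ exists if and only if an $(M,t,q)$-Ruzsa–Szemerédi graph exists.*

*Proof.* *From a graph to a checker.* Identify each side with $Z$, and index the matchings as $\mathcal M_u$ for $u\in\Sigma$. For each $u$, split $Z$ into $q$ parts of size at most $|\mathcal M_u|$, and fix an injection of each part into the left endpoints of $\mathcal M_u$.

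Let $\mathsf{open}(u,z)$ return the image of $z$ and the index of its part. Let $\mathsf{mark}(v,\cdot)$ follow the edge of $\mathcal M_v$, if there is one. Let $\mathsf{close}(u,\cdot,c)$ follow the edge of $\mathcal M_u$ backwards and invert the $c$-th injection, if possible. For $v=u$, this returns $z$. For $v\ne u$, no edge of $\mathcal M_v$ joins two endpoints of $\mathcal M_u$, so the result is undefined.

*From a checker to a graph.* For each $u$, choose a receipt $c_u$ that $\mathsf{open}(u,\cdot)$ issues on at least $M/q$ inputs. Whenever $\mathsf{open}(u,z)=(z',c_u)$, put the edge $(z',\mathsf{mark}(u,z'))$ in $\mathcal M_u$. Either endpoint determines $z$ by Definition 3.1, so $\mathcal M_u$ is a matching with at least $M/q$ edges.

Suppose that an edge $(z',\mathsf{mark}(v,z'))$ of $\mathcal M_v$, with $v\ne u$, had both endpoints covered by $\mathcal M_u$. Then $\mathsf{close}(u,\mathsf{mark}(v,z'),c_u)$ would be defined, contrary to Definition 3.1. Hence the matchings are edge-disjoint and induced. ∎

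At $\beta=4$, Theorem 3.3 gives $q=O(1)$ and $t=M^{\Omega(1/\log\log M)}$. This is the bound of Fischer et al. [9], and we know of no better one for constant $q$.

## 4 Evaluation Using Checkers

### 4.1 The Algorithm

Fix a checker. The algorithm keeps four registers with values in $Z$, $2h$ cells with values in $C$, and one answer cell. For a node $p\ne\varepsilon$:

- $\mathit{reg}(p)$ is the register indexed by $|p|\bmod2$ and the last bit of $p$;
- $\mathit{rec}(p)$ is the cell indexed by $|p|$ and the last bit of $p$.

The operation $\mathrm{Perform}(\mathit{action},p,u)$ has three cases:

- **open:** $(\mathit{reg}(p),\mathit{rec}(p))\leftarrow\mathsf{open}(u,\mathit{reg}(p))$;
- **close:** $\mathit{reg}(p)\leftarrow\mathsf{close}(u,\mathit{reg}(p),\mathit{rec}(p))$;
- **answer:** store $u$ in the answer cell.

A branch rejects as soon as it applies a map outside its domain.

```
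Algorithm 1: Visit(p, action)
1  if p is a leaf: Perform(action, p, x_p); return
2  Visit(p0, open);   Visit(p1, open)
3  guess v0, v1 in Σ
4  reg(p0) ← mark(v0, reg(p0));   reg(p1) ← mark(v1, reg(p1))
5  Perform(action, p, f_p(v0, v1))
6  Visit(p0, close);  Visit(p1, close)
```

The main program initializes the memory to fixed values and runs $\mathrm{Visit}(\varepsilon,\mathbf{answer})$. It outputs the answer cell only after this call returns.

Line 5 uses guesses that have not yet been checked. Moreover, the calls in line 6 reuse registers on which checks are still pending. The next lemma shows that neither causes an error. The memory *visible at $p$* consists of the four registers, the answer cell, and the receipt cells of depth at most $|p|$.

**Lemma 4.1.** *Start $\mathrm{Visit}(p,\mathit{action})$ with arbitrary memory contents. Suppose that $\mathrm{Perform}(\mathit{action},p,\mathrm{val}(p))$ is defined on those contents. Then exactly one sequence of guesses lets the call return, and its effect on the memory visible at $p$ is that of this single operation. If the operation is undefined, every branch rejects.*

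*Proof.* We use induction from the leaves, for which the claim is immediate. Let $p$ be internal, and let $z_0,z_1$ be the initial contents of $\mathit{reg}(p0),\mathit{reg}(p1)$. These two registers are distinct from each other and, when $p\neq\varepsilon$, from $\mathit{reg}(p)$.

Because $\mathsf{open}$ is total, the induction hypothesis gives exactly one way through line 2. Its only effect on the memory visible at the children is to set

$$(\mathit{reg}(pi),\mathit{rec}(pi))=(z_i',c_i):=\mathsf{open}(\mathrm{val}(pi),z_i)\qquad(i=0,1).$$

Fix the guesses $v_0,v_1$. Line 4 replaces $z_i'$ by $\mathsf{mark}(v_i,z_i')$, or rejects. Line 5 accesses none of the locations $\mathit{reg}(pi)$ and $\mathit{rec}(pi)$, and the locations that it does access still have their initial contents.

By the induction hypothesis, the $i$-th call in line 6 can return if and only if

$$\mathsf{close}\big(\mathrm{val}(pi),\,\mathsf{mark}(v_i,z_i'),\,c_i\big)$$

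is defined. In that case it returns in exactly one way, and the only visible location that it changes is $\mathit{reg}(pi)$. By Definition 3.1, this happens exactly when $v_i=\mathrm{val}(pi)$, and $\mathit{reg}(pi)$ is then restored to $z_i$.

Thus a branch can return only if both guesses are correct. With those guesses, line 5 is $\mathrm{Perform}(\mathit{action},p,\mathrm{val}(p))$. If this operation is defined, there is a unique returning branch, and the operation is its only lasting effect on the memory visible at $p$. ∎

The guesses $v_0,v_1$ are not needed after line 5, and lines 3–5 make no recursive call. All activations can therefore share one scratch area. Each level of the recursion stack holds one bit of $p$, an action, and a return address. Apart from the scratch space for the checker's maps, the algorithm uses

$$O\big(\ell+\log|Z|+h(1+\log|C|)\big) \tag{3}$$

bits. It makes $O(4^h)$ calls.

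*Proof of Theorem 1.1.* Lemma 4.1 at the root gives correctness and the uniqueness of the non-rejecting branch. Use Theorem 3.3 with

$$\beta=\max\Big(4,\ \min\Big(\lceil\log\ell\rceil,\ \Big\lceil\sqrt{(\ell\log\ell)/h}\,\Big\rceil\Big)\Big).$$

Then $h\beta=O(h+\sqrt{h\ell\log\ell})$ and $(\ell\log\ell)/\beta\le\max(\ell,\sqrt{h\ell\log\ell})$. Substituting in (3) gives the space bound. Each call takes local time $2^{O(h+\ell)}$, including its table lookup, which gives the time bound. ∎

### 4.2 Consequences

**Corollary 4.2.** *A Boolean-valued TIDD of width $w\ge4$ on $n$ variables can be evaluated unambiguously in polynomial time and space*

$$O\Big(\log(nw)+\sqrt{\log n\,\log w\,\log\log w}\Big).$$

*Its projections have unambiguous branching programs of size $n^{O(\sqrt{\log\log n})}$ if $w=n^{O(1)}$, and of size $n^{O(1)}$ if $w=n^{O(1/\log\log n)}$.*

*Proof.* Apply Theorem 1.1, looking up $f_p$ in the table for the level of $p$. For a fixed TIDD, the configurations of the machine form the branching program. ∎

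The method also applies to CFLOBDDs. The only additional cost is that of remembering which callee was selected.

**Corollary 4.3.** *A Boolean-valued CFLOBDD on $n$ variables, with at most $w\ge4$ exits per grouping and at most $\gamma$ groupings per level, can be evaluated unambiguously in polynomial time. The space is that of Corollary 4.2 plus $O(\log n\log\gamma)$.*

*Proof.* Give $\mathrm{Visit}$ a grouping $g$ as an extra argument. At an internal node, first guess a grouping $g'$ of the next lower level and keep it on the stack. Use $A(g)$ in both visits to $p0$, and $g'$ in both visits to $p1$. In line 5, reject unless $B(g,v_0)=g'$ and $R(g,v_0,v_1)$ is defined, and use $R(g,v_0,v_1)$ as the value.

For each $g'$, the argument of Lemma 4.1 forces $v_0$ and $v_1$ to be the true results of $A(g)$ and $g'$. Exactly one choice of $g'$ then passes the test in line 5. ∎

**Corollary 4.4.** *Suppose that, for some constants $q$ and $\delta>0$, an $(M,\lceil M^\delta\rceil,q)$-Ruzsa–Szemerédi graph exists for every sufficiently large $M$. Then TreeEval has unambiguous branching programs of polynomial size.*

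*Proof.* Proposition 3.4 gives checkers with $|Z|=2^{O(\ell)}$ and $|C|=O(1)$. Build their maps into the branching program and apply (3). ∎

A superpolynomial lower bound on nondeterministic branching programs for TreeEval would therefore have to rule out these graphs.

## 5 The Power of Linear Structure

This section proves Theorem 1.2. We first turn a pushdown computation into a recursion of logarithmic depth, and then realize that recursion as a canonical CFLOBDD.

### 5.1 From Pushdown Machines to Balanced Calls

The proof of the next lemma adapts the doubling method of Dymond and Ruzzo [8].

**Lemma 5.1.** *Let $L\in\mathrm{LogDCFL}$. For every $n$, there are:*

- *sets $G$ of* names *and $U$ of* results, *consisting of $O(\log n)$-bit strings;*
- *maps $A:G\to G$, $B:G\times U\to G$, $\mathrm{idx}:G\to\{0,\dots,n-1\}$, and $\mathrm{out}:G\times\{0,1\}\to U$;*
- *a name $g_0$, a set $\mathrm{Acc}\subseteq U$, and a number $H=O(\log n)$.*

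*All are computable in logarithmic space from $1^n$, and they have the following property. For $x\in\{0,1\}^n$, put*

$$V_0(g)=\mathrm{out}(g,x_{\mathrm{idx}(g)}),\qquad V_{j+1}(g)=V_j\big(B(g,V_j(A(g)))\big).$$

*Then, for every $j\ge H$, we have $x\in L$ if and only if $V_j(g_0)\in\mathrm{Acc}$.*

*Proof.* Take a machine for $L$ from Sudborough's theorem. A *control* consists of its state, head positions, and work tape. By splitting moves, we may assume that the state makes each control one of three kinds:

- A *read* control has a successor that depends on one input bit, and leaves the stack unchanged.
- A *push* control determines a symbol to push and a successor.
- A *pop* control removes the top symbol. The control and that symbol determine the successor.

A configuration is a pair $(\alpha,q)$, with the top of the stack $\alpha$ on the right. It is *stuck* if $\alpha$ is empty and $q$ is a pop control. We may assume that the machine starts in $(\varepsilon,q_0)$ and becomes stuck in fewer than $2^r$ steps, where $r=O(\log n)$, in a control that shows its answer. Note that a run remains valid when a word is placed underneath its stack.

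Call $(j,q')$ a *$t$-landing* for $(\alpha,q)$ if $j\le|\alpha|$ and, for some time $\tau$, the run from $(\alpha,q)$

- is in $(\alpha[1..j],q')$ at time $\tau$, and
- has stack height at least $j$ at all times up to $\max(\tau,t)$ at which it is defined.

We define words $W_k(q)$ of length at most $2^k$ and three procedures with the following specifications.

- $\mathrm{Run}_k(q)$ returns $(|W_k(q)|,q')$, where the run from $(\varepsilon,q)$ reaches $(W_k(q),q')$. This configuration is stuck or is reached after at least $2^k$ steps.
- $\mathrm{Sym}_k(q,i)$ returns the $i$-th symbol of $W_k(q)$.
- $\mathrm{Pop}_k(q,i,p)$ returns a $2^k$-landing for $(W_k(q)[1..i],p)$.

*Base case.* $\mathrm{Run}_0(q)$ takes one step unless $(\varepsilon,q)$ is stuck, and $W_0(q)$ is the resulting stack. $\mathrm{Sym}_0(q,1)$ is the symbol pushed by $q$. $\mathrm{Pop}_0(q,i,p)$ performs one pop if $i=1$ and $p$ is a pop control, and otherwise returns $(i,p)$. Only $\mathrm{Run}_0$ reads an input bit.

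*Inductive step.* Compute $(i_0,q_1)=\mathrm{Run}_k(q)$ and $(j,q_2)=\mathrm{Pop}_k(q,i_0,q_1)$. Set

$$W_{k+1}(q)=W_k(q)[1..j]\;W_k(q_2).$$

One further call, on the appropriate factor, computes $\mathrm{Sym}_{k+1}$.

$\mathrm{Run}_{k+1}(q)$ computes $(i',q_3)=\mathrm{Run}_k(q_2)$ and returns $(j+i',q_3)$. Suppose that the resulting configuration is not stuck. Then the first of the three segments took at least $2^k$ steps. If $\mathrm{Run}_k(q_2)$ did not end stuck, so did the third. Otherwise $j>0$, and the next step takes the height below $j$. By the landing property, the second and third segments then took at least $2^k$ steps together. In both cases the total is at least $2^{k+1}$.

A helper $\mathrm{Half}(q,i,p)$ computes a $2^k$-landing for $(W_{k+1}(q)[1..i],p)$. If $i\le j$, it returns $\mathrm{Pop}_k(q,i,p)$. Otherwise it computes $(j',p')=\mathrm{Pop}_k(q_2,i-j,p)$ and distinguishes two cases.

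- If $j'>0$, the run stays within the upper factor for the required time, and it returns $(j+j',p')$.
- If $j'=0$, the run reaches $(W_k(q)[1..j],p')$ without going below height $j$, and it returns $\mathrm{Pop}_k(q,j,p')$.

Finally, $\mathrm{Pop}_{k+1}(q,i,p)$ computes $(j_1,p_1)=\mathrm{Half}(q,i,p)$. If $j_1=0$, or if $\mathrm{Run}_{k+1}(p_1)$ does not end stuck, this pair is already a $2^{k+1}$-landing. Otherwise, $\mathrm{Run}_{k+1}(p_1)$ and $\mathrm{Sym}_{k+1}(q,j_1)$ determine the control $p_2$ at which the height first drops to $j_1-1$. By the landing property, this drop occurs after time $2^k$. Hence $\mathrm{Half}(q,j_1-1,p_2)$ is a $2^{k+1}$-landing for the original configuration.

*Names.* After inlining, each level-$(k+1)$ procedure makes at most $4+3+3+4=14$ calls to level $k$. A name records a level $k\le r$, a procedure, its arguments, and the answers received so far. It is *finished* if no further call is needed. Malformed names count as finished and have a default result.

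For a finished name, set $A(g)=B(g,u)=g$, and let $\mathrm{idx}$ and $\mathrm{out}$ describe its return value. For an unfinished name, $A(g)$ is the name of its next call, $B(g,u)$ appends the answer $u$, and $\mathrm{idx}$ and $\mathrm{out}$ take default values.

Give a level-$k$ name with $i$ answers the rank $14k-i$. An unfinished name has positive rank, and both $A$ and $B$ decrease it. By induction, for each name in the execution of $\mathrm{Run}_r(q_0)$, the value $V_j(g)$ is the eventual return value whenever $j\geq 0$ is at least the rank of $g$. Let $g_0$ be the name of $\mathrm{Run}_r(q_0)$, let $H=14r$, and let $\mathrm{Acc}$ consist of the results with an accepting control. ∎

### 5.2 From Balanced Calls to Canonical CFLOBDDs

*Proof of Theorem 1.2.*

*Membership Claim.* Evaluate the diagram recursively, keeping the pending groupings and exits on the pushdown store. An assignment of length $n$ causes $2n-1$ activations, each of which uses logarithmic work space and polynomial time. By Sudborough's theorem, evaluation is in LogDCFL.

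*Hardness Claim.* Let $L\in\mathrm{LogDCFL}$. From $1^n$, we construct in logarithmic space a canonical Boolean-valued CFLOBDD and a projection of it that decides $L$ on inputs of length $n$.

**Step 1: One input bit per leaf.** Start from Lemma 5.1, and pad $x$ to length $2^d$, where $d=\lceil\log n\rceil$. For each $u\in U$, add a name $[u]$ with $\mathrm{out}([u],b)=u$. Fix any $u_*\in U$. For $k\ge1$, define maps $A_k$ and $B_k$ by the following table.

| Name $\nu$ | $A_k(\nu)$ | $B_k(\nu,u)$ |
|---|---|---|
| $[u']$ | $[u']$ | $[u']$ |
| $g\in G$, $k\le d$, bit $k-1$ of $\mathrm{idx}(g)$ is $0$ | $g$ | $[u]$ |
| $g\in G$, $k\le d$, bit $k-1$ of $\mathrm{idx}(g)$ is $1$ | $[u_*]$ | $g$ |
| $g\in G$, $k>d$ | $A(g)$ | $B(g,u)$ |

Define $T_k(\nu):\{0,1\}^{2^k}\to U$ by $T_0(\nu)(b)=\mathrm{out}(\nu,b)$ and

$$T_k(\nu)(yy')=T_{k-1}(B_k(\nu,u))(y'),\quad\text{where } u=T_{k-1}(A_k(\nu))(y).$$

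The lowest $d$ levels select position $\mathrm{idx}(g)$, so $T_d(g)(x)=V_0(g)$. By induction, $T_{d+j}(g)$ returns $V_j(g)$ on the concatenation of $2^j$ copies of $x$.

**Step 2: Groupings.** The recursion of Step 1 may contain duplicates that violate the invariants. We make all groupings and return tuples distinct by adding offsets that cancel during evaluation.

Encode $U$ as a set of nonzero vectors in a space $Y=\{0,1\}^{O(\log n)}$. Choose $m=2^\kappa=O(\log n)$ so that the elements of $Y$, and injective codes $\langle\nu,c\rangle$ for names $\nu$ and offsets $c\in Y$, fit in $m-2$ bits. Pad these strings on the left with zeros, and identify $m$-bit strings with the numbers $0,\dots,2^m-1$. Let $e_1,e_2,e_3$ be the $m$-bit strings that begin with $01$, $10$, and $11$, respectively, and continue with zeros.

Let $E_0$ be the fork. For $k<\kappa$, let $E_{k+1}$ have all callees equal to $E_k$, and let it return the concatenation $uv$. Then $E_\kappa$ returns its $m$-bit input.

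For each pair $(\nu,c)$, the grouping $N_0(\nu,c)$ has all callees equal to $E_\kappa$ and returns $\theta(u)\oplus v$. Here $\theta$ is the permutation of $\{0,1\}^m$ with

$$\begin{aligned}\theta(0)&=0,&\theta(1)&=e_1\oplus\mathrm{out}(\nu,0)\oplus c,\\ \theta(2)&=e_2\oplus\mathrm{out}(\nu,1)\oplus c,&\theta(3)&=e_3\oplus\langle\nu,c\rangle,\end{aligned}$$

and with its remaining values in increasing order. The four displayed values differ in their first two bits.

Encode the bit $0$ by the $2m$-bit block $(1,e_1)$, and the bit $1$ by the block $(2,e_2)$. Every position in the block for $b$ is a constant, $b$, or $\neg b$. On that block, $N_0(\nu,c)$ returns $\mathrm{out}(\nu,b)\oplus c$.

For $k\ge1$, the grouping $N_k(\nu,c)$ has A-callee $N_{k-1}(A_k(\nu),0)$ and returns $u\oplus v$. Its B-callee at exit $u$ is

$$\begin{cases}N_{k-1}(B_k(\nu,u),\,c\oplus u)&\text{if }u\in U,\\ N_{k-1}(\nu',c')&\text{if }u=e_3\oplus\langle\nu',c'\rangle,\\ N_{k-1}(\nu,c)&\text{otherwise.}\end{cases}$$

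The second case makes every lower grouping reachable. By induction, $N_k(\nu,c)$ returns $T_k(\nu)(y)\oplus c$ on the block encoding of $y$. Indeed, the A-callee returns some $u\in U$, and the two occurrences of $u$ in the result cancel.

**Step 3: Boolean output.** The grouping $N_{d+H}(g_0,0)$ has level $\lambda=\kappa+1+d+H$. Increase $H$, if necessary, so that $\lambda\ge m$.

Let $\mathit{ND}_k$ be the level-$k$ grouping with one exit. Let $P_{k,i}$ be the standard grouping that returns its $i$-th variable. Explicitly, $P_{0,0}$ is the fork, and for $k\ge1$:

- If $i<2^{k-1}$, the A-callee is $P_{k-1,i}$, and both B-callees are $\mathit{ND}_{k-1}$, with return tuples $[0]$ and $[1]$.
- Otherwise, the A-callee is $\mathit{ND}_{k-1}$, and the B-callee is $P_{k-1,\,i-2^{k-1}}$, with return tuple $[0,1]$.

The top grouping has A-callee $N_{d+H}(g_0,0)$. At exit $u$, its B-callee is $P_{\lambda,u}$, with return tuple $[0,1]$. Top exit $b$ has value $b$.

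On the first half of the variables, the projection places the block encoding of $2^H$ copies of $x$. On the second half, it sets variable $u$ to $1$ exactly when $u\in\mathrm{Acc}$. The diagram then returns $1$ if and only if $x\in L$.

**Step 4: Canonicity and size.** Invariants (I1)–(I3) are immediate for the groupings $E_k$, $\mathit{ND}_k$, and $P_{k,i}$. They hold at the top because its B-callees are pairwise different. In each $N_k(\nu,c)$, the return tuples are pairwise different permutations and the first is the identity, which again gives (I1)–(I3).

For (I4), the groupings $N_0(\nu,c)$ are distinguished by $\theta(3)$. The B-callee of $N_k(\nu,c)$ at exit $0$ is $N_{k-1}(\nu,c)$, so the groupings $N_k(\nu,c)$ are distinct by induction. The groupings $P_{k,i}$ and $\mathit{ND}_k$ compute pairwise different functions and have at most two exits. At levels above $0$, the $E$- and $N$-groupings have at least four exits. The fork is stored once. Invariant (I5) is immediate.

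There are $O(\log n)$ levels, and every grouping and exit has an $O(\log n)$-bit index. Hence the size and the number of variables are polynomial. The reachable groupings $P_{k,i}$ are those with $i<\min(2^k,2^m)$, so the entire diagram and the projection can be listed in logarithmic space. This proves completeness.

*Nonuniform Claim.* A projection of a CFLOBDD of polynomial size, on polynomially many variables, can be evaluated in LogDCFL with the diagram and the substitution as advice. Conversely, for a family in LogDCFL/poly, apply the Hardness Claim to the underlying LogDCFL language and replace the advice variables by constants. ∎

## 6 Related Work

**Decision diagrams.** Sistla, Chaudhuri, and Reps introduced both CFLOBDDs [17] and TIDDs [18]. Zhi and Reps [20] bound the size of a CFLOBDD polynomially in that of the quasi-reduced BDD with the same ordering. Capelli et al. [5] study Tree Decision Diagrams, which resemble TIDDs but have a separate table at each node. These works concern diagrams that read each variable once. Lohrey [14] placed the uniform membership problem for deterministic bottom-up tree automata in LogDCFL. Lemma 5.1 is a form of the pushdown simulation of Dymond and Ruzzo [8]. The new part of §5 is its realization within the canonical CFLOBDD invariants.

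**Tree Evaluation.** The Cook–Mertz algorithm [6], in the form presented by Goldreich [10], uses space $O(\ell+h\log\ell)$. Merging several levels into one node gives the bound of [11]. These deterministic methods already use logarithmic space when $h=O(\ell/\log\ell)$, and when $\ell\le h^{1-\epsilon}$ for a constant $\epsilon>0$. Theorem 1.1 extends the second range to $\ell=O(h/\log h)$ and lowers the worst-case bound, at the price of unambiguous nondeterminism.

Henzinger, Pyne, and Ragavan [12] use matching vectors to obtain polynomial time with a subpolynomial catalytic tape. Asadi and Cleve [2] announced a deterministic polynomial-time algorithm with space $O(\log^{1+\epsilon}N)$. Our proofs do not depend on that claim, and our space bound is asymptotically smaller. Iwama and Nagao [13] prove superpolynomial lower bounds for deterministic read-once branching programs. Algorithm 1 reads each leaf $2^h$ times.

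**Catalytic memory and induced matchings.** Computing in occupied registers and then restoring them is the catalytic technique of Buhrman et al. [4]. Sharing a constant number of such registers among all levels of a tree follows Cook and Mertz. The closest precursor of our checkers is the work of Pyne, Sheffield, and Wang [15], who connect short catalytic protocols for equality with Ruzsa–Szemerédi graphs. Proposition 3.4 is in the same spirit. The convexity argument in Theorem 3.3 goes back to Behrend [3], and we claim no new extremal bound. Our contribution is to use such a test recursively, to check guesses that have already been used and forgotten.

## 7 Conclusion

We compared CFLOBDDs and TIDDs by the memory needed to evaluate them. Hierarchy alone gives Tree Evaluation, which an unambiguous machine solves in polynomial time and $O(\log N\sqrt{\log\log N})$ space. Adding linear structure gives a problem that is complete for LogDCFL, even for canonical diagrams. In our algorithm, the extra cost of linear structure is the identity of the selected callee at each level.

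Two questions remain. The first is whether TreeEval is in unambiguous logarithmic space for all $h$ and $\ell$. Corollary 4.4 gives a purely combinatorial sufficient condition for the nonuniform version. The second is whether the bound of Theorem 1.1 can be achieved deterministically.
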